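\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dSR}{d_{\mathrm{SR}}}
\newcommand{\BR}{\overline{B}_{R}}

\title[A short proof of the Cannarsa-Mendico theorems]{A short proof of the Cannarsa-Mendico theorems on Hamilton-Jacobi-Bellman equations in Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35B40, 35F21, 49L25}
\keywords{Critical constant; vanishing discount; sub-Riemannian control}

\begin{document}

\begin{abstract}
Cannarsa and Mendico constructed the critical constant, a corrector, and a fixed point of the Lax-Oleinik semigroup for a class of control problems on $\R^d$ with noncoercive Hamiltonian. We give short proofs of these three results, based on the fact that their Lagrangian is minimal at a rest point of the dynamics. First, under their growth and controllability conditions, a single competitor shows that the time-averaged value function converges at rate $1/T$. Next, we consider driftless bracket-generating systems with a Lagrangian that is coercive in the control, least at the zero control, and bounded away from its minimum outside a compact set. There, we define the corrector by an explicit formula and show that the whole family of discounted value functions converges to it (time must be reversed in the discounted problem if the Lagrangian is not even in the control). Finally, we observe that this corrector is itself the fixed point. The proofs use no optimal trajectories, no Tauberian theorem, no compactness in function spaces, and no stability or comparison theorem for viscosity solutions.
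\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Since the work of Lions, Papanicolaou and Varadhan \cite{LPV}, the usual way to solve an ergodic Hamilton-Jacobi equation has been to estimate the solutions of a discounted problem and extract a convergent subsequence. For convex coercive Hamiltonians much more is known: see \cite{FS} for representation formulas, \cite{NR} for long-time behavior, and \cite{DFIZ,IS} for the convergence of the whole discounted family. Noncoercive Hamiltonians coming from nonholonomic control systems were studied in \cite{AL,SM} and, on the whole Euclidean space, by Cannarsa and Mendico \cite{CM,CM2}. The purpose of this paper is to give short proofs of the three main theorems of \cite{CM}.

The first theorem concerns a general state equation
\begin{equation}\label{eq:state}
\dot\gamma(t)=f(\gamma(t),u(t))
\end{equation}
on $\R^d$, with controls in $\R^m$, and the value function
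\begin{equation}\label{eq:VT}
V_T(x)=\inf\left\{\int_0^T L(\gamma(t),u(t))\,dt:\ (\gamma,u)\text{ solves \eqref{eq:state}},\ \gamma(0)=x\right\}.
\end{equation}
It states that $V_T/T$ converges locally uniformly to a constant $\alpha(L)$ \cite[Theorem 5.3]{CM}. Besides growth and controllability conditions, its hypotheses imply that $L$ attains its minimum at a point $(x^*,u^*)$ with $f(x^*,u^*)=0$. Nothing more is needed. No trajectory costs less than $T\min L$, while going to $x^*$ and resting there costs $T\min L+O(1)$ (Theorem \ref{thm:constant}).

The other two theorems concern systems $f(x,u)=\sum_i u_if_i(x)$ that satisfy Chow's condition. Here $L$ is coercive in $u$, least at $u=0$, normalized by $\min L=0$, and bounded away from zero for $x$ outside a compact set. By \cite[Theorem 6.4]{CM}, a sequence of discounted value functions converges to a viscosity solution $\chi$ of
\begin{equation}\label{eq:ergodic}
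H(x,D\chi(x))=0,\quad\text{where}\quad H(x,p)=\sup_{u\in\R^m}\big\{\langle p,f(x,u)\rangle-L(x,u)\big\}.
\end{equation}
By \cite[Theorem 7.6]{CM}, the Lax-Oleinik evolution $T_t\chi$ converges to a solution that is fixed by the semigroup. Instead of taking two successive limits, we start from the answer: we define $\chi(x)$ as the infimum of the costs of reaching $x$, in any time, from the set
\[
\Z=\{z\in\R^d:\ L(z,0)=0\}.
\]
Resting on $\Z$ is free, and this gives $T_t\chi=\chi$ (Theorem \ref{thm:fixed}). The discounted limit follows from a dichotomy. A trajectory ending at $x$ either visits $\{\chi<\eps\}$, and then costs at least $\chi(x)-\eps$, or avoids this set, and then pays a fixed positive amount per unit time. We obtain in this way the convergence of the whole discounted family (Theorem \ref{thm:corrector}).

One point about signs should be made at the outset. The discounted problem of \cite{CM} runs forward from $x$, whereas $H$ and $T_t$ refer to trajectories arriving at $x$. The two conventions agree if $L$ is reversible, that is, $L(x,-u)=L(x,u)$, as is assumed when these results are recalled in \cite[Section 3]{CM2}. We use arriving trajectories in the discounted problem as well, so reversibility is not needed. Appendix \ref{sec:appendix} treats the forward convention for nonreversible $L$.

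We close by describing how our argument relates to earlier work.
\begin{enumerate}
\item The competitor that goes to $x^*$ and rests is a standard device of turnpike theory. It is used in \cite[Proposition 4.2]{CM} to bound optimal trajectories, and $\alpha(L)=\min L$ is obtained in \cite[Corollary 5.4]{CM} once the limit is known to exist. We only observe that this competitor also proves existence. The trajectory bounds, the periodic competitors, the Tauberian theorem and the semigroup estimates of \cite{CM} are neither used nor reproved here.
\item Writing a critical solution as a least action from a distinguished set is a classical idea of weak KAM theory \cite{FS}, and the role of the zero set of the cost goes back to \cite{LPV,NR}. Our verification of the viscosity inequalities is a version of the usual dynamic programming argument \cite{BCD}.
\item Bardi and Kouhkouh \cite{BK} treat the coercive case $H=\frac12|p|^2-g(x)$, with $g$ bounded, continuous and attaining its minimum, and identify the limit as the cost of reaching the minimizers of $g$. They use the Ascoli-Arzel\`a theorem, stability, and uniqueness for a Dirichlet problem. Motta and Sartori \cite{MS} study the same limits for general nonnegative Lagrangians by means of extended and relaxed controls, and note that the ergodic limits vanish when the infinite horizon value is finite. The principle that cheap trajectories must approach the zero set appears in both papers (\cite[Theorem 3.2]{BK} and condition (SC2) in \cite{MS}). Here we apply it to the sublevel sets of $\chi$ itself, which yields the convergence without any of those tools.
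\end{enumerate}

Section \ref{sec:prelim} collects the notation and the Chow-Rashevskii theorem, the only result we quote beyond basic facts on ordinary differential equations. Section \ref{sec:setting} lists the assumptions. The critical constant, the corrector and the fixed point are obtained in Sections \ref{sec:constant}, \ref{sec:discount} and \ref{sec:fixed}, respectively.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\BR$ is the closed Euclidean ball of radius $R$ centered at the origin.
\item A \emph{pair} $(\gamma,u)$ on $[a,b]$, $a\le b$, consists of an absolutely continuous curve and a control $u\in L^2(a,b;\R^m)$ satisfying \eqref{eq:state} almost everywhere. On a half-line, we require this on each compact subinterval. Pairs can be translated in time and concatenated.
\item $\Gamma_{a,b}^{x\to}$ and $\Gamma_{a,b}^{\to y}$ are the sets of pairs with $\gamma(a)=x$ and with $\gamma(b)=y$, respectively. Their intersection is $\Gamma_{a,b}^{x\to y}$.
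\item The \emph{action} of a pair on $[a,b]$ is $A_a^b(\gamma,u)=\int_a^bL(\gamma(t),u(t))\,dt$.
\item A continuous function $\chi$ is a viscosity solution of \eqref{eq:ergodic} if, for all $\phi\in C^1(\R^d)$, one has $H(x,D\phi(x))\le0$ at local maxima of $\chi-\phi$ and $H(x,D\phi(x))\ge0$ at local minima.
\end{itemize}

\subsection{Sub-Riemannian distance}
Let $f_1,\dots,f_m$ be smooth vector fields on $\R^d$, and let
\begin{equation}\label{eq:SR}
f(x,u)=\sum_{i=1}^m u_if_i(x)=F(x)u .
\end{equation}
\emph{Chow's condition} requires that the $f_i$ and their iterated Lie brackets span $\R^d$ at every point. The sub-Riemannian distance is
\[
\dSR(x,y)=\inf\big\{t\ge0:\ \text{there is }(\gamma,u)\in\Gamma_{0,t}^{x\to y}\text{ with }|u|\le1\text{ a.e.}\big\}.
\]

\begin{theorem}[{\bf Chow-Rashevskii}, {\cite[Theorem 3.31]{ABB}}]\label{thm:chow}
Under Chow's condition, $\dSR$ is a finite distance on $\R^d$ and induces the Euclidean topology.
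\end{theorem}

In particular, $\BR$ is compact for $\dSR$, so its $\dSR$-diameter $D_R$ is finite.

\section{Setting and assumptions}\label{sec:setting}

Throughout, $f:\R^d\times\R^m\to\R^d$ and $L:\R^d\times\R^m\to\R$ are continuous. For general systems we use the following conditions.
\begin{itemize}
\item[{\bf (H1)}] There is $c_f\ge0$ such that $|f(x,u)|\le c_f(1+|u|)(1+|x|)$.
\item[{\bf (H2)}] There is a nondecreasing function $\beta\ge0$ such that $L(x,u)\le\beta(|x|)(1+|u|^2)$.
\item[{\bf (H3)}] $L$ attains its minimum over $\R^d\times\R^m$ at a point $(x^*,u^*)$ with $f(x^*,u^*)=0$.
\item[{\bf (H4)}] For every $R\ge0$ there are $t_R,C_R\ge0$ such that any $x,y\in\BR$ are joined by a pair $(\gamma,u)\in\Gamma_{0,t_R}^{x\to y}$ with $\int_0^{t_R}|u|^2\,dt\le C_R$.
\end{itemize}
For sub-Riemannian systems we use {\bf (H2)} and the following ones.
\begin{itemize}
\item[{\bf (S1)}] $f$ has the form \eqref{eq:SR}, where the $f_i$ are smooth, grow at most linearly, and satisfy Chow's condition.
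\item[{\bf (S2)}] There is $\nu>0$ such that $L(x,u)\ge L(x,0)+\nu|u|^2$.
\item[{\bf (S3)}] There is a compact set $\K$ with $\min_{\K}L(\cdot,0)=0$ and $\inf_{\R^d\setminus\K}L(\cdot,0)>0$.
\end{itemize}
Note that {\bf (S1)} implies {\bf (H1)}, and also {\bf (H4)} with $t_R=C_R=D_R+1$. Under {\bf (S1)}--{\bf (S3)} we have $L\ge0$, the set $\Z$ is closed and nonempty, and {\bf (H3)} holds with $u^*=0$ and any $x^*\in\Z$.

\begin{remark}
These conditions follow from those of \cite{CM}. With the labels used there, {\bf (H1)} is part of (F0), {\bf (H2)} is part of (L1), {\bf (H3)} follows from (L2) and (L3), and {\bf (H4)} is (LUGC). Moreover, {\bf (S1)} is (F1) with Chow's condition, and {\bf (S3)} is (L3$'$). In the sub-Riemannian part of \cite{CM}, $L(x,\cdot)$ is least at $u^*=0$ and $D_u^2L\ge1/\ell_1$, so Taylor's formula gives {\bf (S2)} with $\nu=1/(2\ell_1)$. Theorems 6.4 and 7.6 of \cite{CM} also mention two conditions, (L0) and (F2), that are not stated in the version we cite. Apart from the matter of reversibility discussed in the introduction, we need no further assumption.
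\end{remark}

The following is our only a priori estimate on trajectories.

\begin{lemma}\label{lem:gronwall}
Assume {\bf (H1)} and {\bf (H2)}, and set $\kappa(R,E)=\beta\big((1+R)e^{2c_fE}\big)$. If $x\in\BR$ and $(\gamma,u)\in\Gamma_{0,t}^{x\to}$ satisfies $\int_0^t(1+|u|^2)\,ds\le E$, then
\[
A_0^t(\gamma,u)\le\kappa(R,E)\int_0^t(1+|u|^2)\,ds .
\]
\end{lemma}

\begin{proof}
By {\bf (H1)}, $|\dot\gamma|\le2c_f(1+|u|^2)(1+|\gamma|)$. Gronwall's inequality gives $1+|\gamma|\le(1+R)e^{2c_fE}$ on $[0,t]$, and we conclude by {\bf (H2)}.
\end{proof}

\section{Long-time average and critical constant}\label{sec:constant}

The next statement contains Theorem 5.3 and Corollary 5.4 of \cite{CM}.

\begin{theorem}[{\bf Critical constant}]\label{thm:constant}
Assume {\bf (H1)}--{\bf (H4)} and set $\alpha(L)=\min L$. For every $R\ge0$ there is $M_R\ge0$ such that
\[
0\le\frac1TV_T(x)-\alpha(L)\le\frac{M_R}{T}\qquad\forall\,T>0,\ \forall\,x\in\BR .
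\]
\end{theorem}

\begin{proof}
The first inequality holds because $L\ge\alpha(L)$. For the second, we may suppose $R\ge|x^*|$. Take the pair in $\Gamma_{0,t_R}^{x\to x^*}$ given by {\bf (H4)}, and extend it by the constant $(x^*,u^*)$ for $t>t_R$, as {\bf (H3)} allows. Along this pair, $L-\alpha(L)$ is nonnegative and vanishes after time $t_R$. Hence, by Lemma \ref{lem:gronwall} with $E=t_R+C_R$,
\[
V_T(x)-\alpha(L)T\le\int_0^{t_R}\big(L(\gamma,u)-\alpha(L)\big)\,dt\le\kappa(R,E)E+|\alpha(L)|t_R=:M_R.\qedhere
\]
\end{proof}

\section{Sub-Riemannian systems: the vanishing discount limit}\label{sec:discount}

From now on we work under {\bf (H2)} and {\bf (S1)}--{\bf (S3)}, so that $\alpha(L)=0$. Define
\begin{equation}\label{eq:chi}
\chi(x)=\inf\big\{A_a^b(\gamma,u):\ a\le b,\ (\gamma,u)\in\Gamma_{a,b}^{\to x},\ \gamma(a)\in\Z\big\}.
\end{equation}
We call the competitors in \eqref{eq:chi} \emph{pairs from $\Z$ to $x$}. Such a pair can be extended to the past at no cost, by resting at $\gamma(a)$ with $u=0$.

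\begin{proposition}\label{prop:chi}
Assume {\bf (H2)} and {\bf (S1)}--{\bf (S3)}. Then $\chi$ is finite, nonnegative, and zero on $\Z$. Every pair on $[a,b]$ satisfies
\begin{equation}\label{eq:dom}
\chi(\gamma(b))\le\chi(\gamma(a))+A_a^b(\gamma,u).
\end{equation}
Moreover, for every $R\ge0$ there is $\ell_R\ge0$ such that
\begin{equation}\label{eq:lip}
|\chi(x)-\chi(y)|\le\ell_R\,\dSR(x,y)\qquad\forall\,x,y\in\BR .
\end{equation}
In particular, $\chi$ is continuous.
\end{proposition}

\begin{proof}
Theorem \ref{thm:chow} shows that $\chi$ is finite. Clearly $\chi\ge0$, with equality on $\Z$. To get \eqref{eq:dom}, append $(\gamma,u)$ to an arbitrary pair from $\Z$ to $\gamma(a)$. Given distinct $x,y\in\BR$, choose $(\gamma,u)\in\Gamma_{0,t}^{x\to y}$ with $|u|\le1$ and $t\le2\dSR(x,y)$. Then $\int_0^t(1+|u|^2)\,ds\le4\dSR(x,y)\le4D_R$, and Lemma \ref{lem:gronwall} gives
\begin{equation}\label{eq:arc}
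A_0^t(\gamma,u)\le\ell_R\,\dSR(x,y),\qquad \ell_R:=4\kappa(R,4D_R).
\end{equation}
Now \eqref{eq:lip} follows from \eqref{eq:dom} and the symmetry of $\dSR$, and continuity follows from Theorem \ref{thm:chow}.
\end{proof}

The main point is that a long trajectory cannot cost much less than $\chi$, wherever it starts.

\begin{lemma}\label{lem:long}
Assume {\bf (H2)} and {\bf (S1)}--{\bf (S3)}. For every $R\ge0$ and $\eps>0$ there is $\tau>0$ such that
\[
A_a^b(\gamma,u)\ge\chi(x)-\eps
\]
whenever $x\in\BR$, $b-a\ge\tau$ and $(\gamma,u)\in\Gamma_{a,b}^{\to x}$.
\end{lemma}

\begin{proof}
The compact set $\K\cap\{\chi\ge\eps\}$ does not meet $\Z$, so $L(\cdot,0)$ is bounded away from zero on it. By {\bf (S2)} and {\bf (S3)}, there is therefore $\theta>0$ such that $L(y,u)\ge\theta$ whenever $\chi(y)\ge\eps$. Choose $\tau>0$ with $\theta\tau\ge\max_{\BR}\chi$.

If $\chi(\gamma(s))\ge\eps$ for all $s\in[a,b]$, then $A_a^b(\gamma,u)\ge\theta\tau\ge\chi(x)$. Otherwise $\chi(\gamma(s))<\eps$ for some $s$. Then $L\ge0$ and \eqref{eq:dom} give $A_a^b(\gamma,u)\ge A_s^b(\gamma,u)\ge\chi(x)-\eps$.
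\end{proof}

For $\lambda>0$, the discounted value function is
\begin{equation}\label{eq:vlambda}
v_\lambda(x)=\inf_{\Gamma_{-\infty,0}^{\to x}}\int_{-\infty}^0e^{\lambda t}L(\gamma,u)\,dt
=\inf_{\Gamma_{0,\infty}^{x\to}}\int_0^\infty e^{-\lambda t}L(\gamma,-u)\,dt .
\end{equation}
The two infima agree because $t\mapsto(\gamma(-t),-u(-t))$ is a pair whenever $(\gamma,u)$ is. For reversible $L$, this is exactly the function $v_\lambda$ of \cite{CM}. Indeed, the constraint $\int_0^\infty e^{-\lambda t}|u|^2\,dt<\infty$ imposed there holds for every pair of finite cost, by {\bf (S2)}.

\begin{theorem}[{\bf Convergence to the corrector}]\label{thm:corrector}
Assume {\bf (H2)} and {\bf (S1)}--{\bf (S3)}. Then $v_\lambda\to\chi$ locally uniformly as $\lambda\downarrow0$. Furthermore:
\begin{itemize}
\item[$(i)$] $\chi\ge0$, $\chi(x^*)=0$ for every $x^*\in\Z$, and $\chi$ satisfies the Lipschitz estimate \eqref{eq:lip};
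\item[$(ii)$] $\chi$ is a viscosity solution of $H(x,D\chi)=0$ in $\R^d$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate a pair from $\Z$ to $x$ so that it ends at time $0$, and extend it to $(-\infty,0]$ by resting. Its discounted cost is at most its action, so $v_\lambda\le\chi$. On the other hand, fix $R$ and $\eps$, and let $\tau$ be given by Lemma \ref{lem:long}. Since $L\ge0$, the discounted cost of any pair on $(-\infty,0]$ is at least $e^{-\lambda\tau}A_{-\tau}^0(\gamma,u)$. Thus
\[
e^{-\lambda\tau}(\chi-\eps)\le v_\lambda\le\chi\qquad\text{on }\BR .
\]
Letting $\lambda\downarrow0$ and then $\eps\downarrow0$ proves the convergence. Assertion $(i)$ is part of Proposition \ref{prop:chi}, so it remains to prove $(ii)$. Let $\phi\in C^1(\R^d)$.

\smallskip
\noindent\emph{Subsolution.} Suppose that $\chi-\phi$ has a local maximum at $x$. Fix $u\in\R^m$ and let $\gamma$ solve $\dot\gamma=F(\gamma)u$, $\gamma(0)=x$. For small $h>0$, \eqref{eq:dom} yields
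\[
\phi(x)-\phi(\gamma(-h))\le\chi(x)-\chi(\gamma(-h))\le A_{-h}^0(\gamma,u).
\]
Dividing by $h$ and letting $h\downarrow0$, we get $\langle D\phi(x),F(x)u\rangle\le L(x,u)$. Hence $H(x,D\phi(x))\le0$.

\smallskip
\noindent\emph{Supersolution.} Suppose that $\chi-\phi$ has a local minimum at $x$ and that $H(x,D\phi(x))<0$. Since $H(x,\cdot)\ge-L(x,0)$, we have $x\notin\Z$. Subtracting $|\cdot-x|^2$ and a constant from $\phi$, we may assume that $\phi(x)=\chi(x)$ and that
\begin{equation}\label{eq:touch}
\chi(y)\ge\phi(y)+|y-x|^2
\end{equation}
for $y$ near $x$. For $y$ near $x$ we also have
\begin{equation}\label{eq:calib}
\langle D\phi(y),F(y)u\rangle\le L(y,u)\qquad\forall\,u\in\R^m .
\end{equation}
Indeed, for $|y-x|\le1$ the left side is at most $M|u|$ for some $M$, so {\bf (S2)} gives \eqref{eq:calib} when $|u|\ge M/\nu$. On the compact set $\{|u|\le M/\nu\}$ the inequality is strict at $y=x$, and it persists nearby by continuity.

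Choose $r>0$ so that the closed ball $B$ of center $x$ and radius $r$ misses $\Z$, and \eqref{eq:touch} and \eqref{eq:calib} hold on $B$. Let $(\gamma,u)$ be any pair from $\Z$ to $x$, defined on $[a,b]$, and let $s$ be the last time at which $|\gamma(s)-x|=r$. Then $\gamma([s,b])\subset B$. Using \eqref{eq:chi} on $[a,s]$, \eqref{eq:calib} on $[s,b]$, and then \eqref{eq:touch}, we obtain
\[
A_a^b(\gamma,u)\ge\chi(\gamma(s))+\phi(x)-\phi(\gamma(s))\ge\chi(x)+r^2 .
\]
This contradicts the definition of $\chi(x)$.
\end{proof}

\section{Lax-Oleinik representation}\label{sec:fixed}

For $t\ge0$ and $\varphi:\R^d\to[0,\infty)$, the Lax-Oleinik evolution is
\[
T_t\varphi(x)=\inf_{(\gamma,u)\in\Gamma_{0,t}^{\to x}}\big\{\varphi(\gamma(0))+A_0^t(\gamma,u)\big\}.
\]
The limit taken in \cite[Theorem 7.6]{CM} turns out to be that of a constant family.

\begin{theorem}[{\bf Fixed point}]\label{thm:fixed}
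Assume {\bf (H2)} and {\bf (S1)}--{\bf (S3)}. Then $T_t\chi=\chi$ for all $t\ge0$. In particular, as $t\to\infty$, $T_t\chi$ converges uniformly to a continuous viscosity solution of \eqref{eq:ergodic} that is fixed by every $T_t$, namely $\chi$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:dom} says that $\chi\le T_t\chi$. Conversely, take a pair from $\Z$ to $x$. After translating it and, if necessary, extending it by resting, we may assume that it is defined on $[a,t]$ with $a\le0$. Then
\[
A_a^t(\gamma,u)=A_a^0(\gamma,u)+A_0^t(\gamma,u)\ge\chi(\gamma(0))+A_0^t(\gamma,u)\ge T_t\chi(x).
\]
Taking the infimum gives $\chi(x)\ge T_t\chi(x)$. The last assertion follows from Theorem \ref{thm:corrector}.
\end{proof}

\appendix
\section{Nonreversible Lagrangians}\label{sec:appendix}

For reversible $L$, the three theorems of \cite{CM} are now proved. This appendix, which is not used above, describes what happens if $L$ is not reversible and one keeps the forward definition of \cite{CM},
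\[
v^+_\lambda(x)=\inf_{\Gamma_{0,\infty}^{x\to}}\int_0^\infty e^{-\lambda t}L(\gamma,u)\,dt .
\]
All the conclusions of Theorems 6.4 and 7.6 of \cite{CM} remain true, except that one sign must be changed.

\begin{proposition}\label{prop:forward}
Assume {\bf (H2)} and {\bf (S1)}--{\bf (S3)}. As $\lambda\downarrow0$, $v_\lambda^+$ converges locally uniformly to a function $\chi^+$ that has the properties in Theorem \ref{thm:corrector}$(i)$ and is a viscosity solution of $H(x,-D\chi^+)=0$. Moreover, $T_t\chi^+\to\chi$ locally uniformly as $t\to\infty$.
\end{proposition}

\begin{proof}
The Lagrangian $L(x,-u)$ satisfies the same assumptions, with the same set $\Z$, and its Hamiltonian is $H(x,-p)$. Applying Theorem \ref{thm:corrector} to it proves the first statement.

Fix $R$ and $\eps$. Since $\chi^+\ge0$, Lemma \ref{lem:long} gives $T_t\chi^+\ge\chi-\eps$ on $\BR$ for large $t$. For the upper bound, take a finite $\eps$-net $\{x_j\}\subset\BR$ for $\dSR$, and pairs from $\Z$ to $x_j$ of action at most $\chi(x_j)+\eps$. Let $\sigma$ be the longest of their durations. Append to them the arcs used in \eqref{eq:arc}. By \eqref{eq:lip}, any $x\in\BR$ is then reached from $\Z$ in time at most $\sigma+2\eps$, with action at most $\chi(x)+(1+2\ell_R)\eps$. Since resting on $\Z$ is free and $\chi^+=0$ there, $T_t\chi^+\le\chi+(1+2\ell_R)\eps$ on $\BR$ for all $t\ge\sigma+2\eps$.
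\end{proof}

\begin{example}
The change of sign cannot be avoided. Let $d=m=1$, $f(x,u)=u$, and $L(x,u)=k(u)+g(x)$, where
\[
k(u)=u^2+u-\sin u,\qquad g(x)=\frac{x^2}{1+x^2}.
\]
Since $k(0)=k'(0)=0$ and $1\le k''\le3$, all our assumptions hold. We have $H(x,p)=k^*(p)-g(x)$, where $k^*$ is the Legendre transform of $k$. For $p>0$ the supremum defining $k^*(p)$ is attained at some $u>0$, where $k(-u)<k(u)$, so $k^*(p)<k^*(-p)$. Suppose that the locally Lipschitz function $\chi^+$ also solved $H(x,D\chi^+)=0$. At almost every $x$ its derivative $p$ would satisfy $k^*(p)=k^*(-p)=g(x)$. This forces $p=0$ and hence $g(x)=0$ for almost every $x$, which is false.
\end{example}

\end{document}
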